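\documentclass[12pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[in]{fullpage}
\usepackage{titlesec}
\titlelabel{\thetitle. }
\usepackage[unicode,colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\argmin}{argmin}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Uniqueness of the minimizer of a coercive $C^2$ Polyak-\L{}ojasiewicz function follows from the theorems of Rolle and Brouwer}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A $C^2$ Polyak-\L{}ojasiewicz (P\L{}) function on $\R^n$ whose minimizers form a bounded set has exactly one minimizer. This theorem is due to Criscitiello, Rebjock and Boumal and, independently, to Ben Nejma. Earlier proofs show that the minimizers form a manifold and then use the topology of closed manifolds. We give a short proof that needs neither step: from two distinct minimizers, the gradient flow and Rolle's theorem produce a continuous self-map of a closed ball with no fixed point. The same argument allows the Hessian to have jumps, up to a sharp threshold.
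\end{abstract}

\section{Introduction}

Let $f:\R^n\to\R$ be differentiable and bounded below. We call $f$ a Polyak-\L{}ojasiewicz (P\L{}) function with constant $C>0$ when
\[
\norm{\nabla f(x)}^2\geq C\,\big(f(x)-\inf f\big)\qquad\text{for all }x\in\R^n.
\]
Polyak \cite{Pol63} used this condition in place of strong convexity to obtain linear convergence of gradient methods, and it is now a common hypothesis in nonconvex optimization \cite{KNS16}. It is a special case of the gradient inequalities of \L{}ojasiewicz and Kurdyka \cite{Loj63,Kur98}, which bound the length of gradient trajectories \cite{BDLM10}.

One attraction of the condition is that it allows many minimizers. For example, $x\mapsto\dist(x,[0,1])^2$ is P\L{} on $\R$, has a Lipschitz derivative, and vanishes on a segment. For $C^2$ functions the picture changes: Rebjock and Boumal \cite[Theorem 2.16]{RB25} showed that the minimizers then form a submanifold without boundary. Their result underlies the recent description of smooth P\L{} functions as nonlinear least squares \cite{BCR26,Son26}. The purpose of this note is to show that the case of a bounded set of minimizers can be settled without any such structure theory.

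\section{Main result}

We give a new proof of the following statement.

\begin{theorem}\label{main}
Let $f\in C^2(\R^n)$ be a P\L{} function such that $\argmin(f)$ is bounded. Then $f$ has exactly one minimizer. Moreover, for some $a>\inf f$, the set $\{f\leq a\}$ is convex and $f$ is strongly convex on it.
\end{theorem}

\begin{remark}
Theorem \ref{main} is the main result of Ben Nejma \cite{BN25}, who reports that Criscitiello, Rebjock and Boumal \cite{CRB25} had obtained it earlier by a similar argument. A version for $C^\infty$ functions on contractible complete Riemannian manifolds is \cite[Corollary 1.4]{BCR26}. All the earlier proofs that we know of have three steps.
\begin{enumerate}
\item The gradient flow retracts the whole space onto $\argmin(f)$, which is therefore contractible.
\item The set $\argmin(f)$ is a manifold without boundary. In \cite{BN25} this takes a spectral gap for the Hessian, the constancy of its rank, and the local injectivity and surjectivity of the projection onto its kernel.
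\item No closed manifold of positive dimension is contractible. In \cite{BN25} this comes from the top homology group modulo $2$.
\end{enumerate}
We keep the retraction of step 1, and prove its existence in full. Steps 2 and 3 are replaced by one application of Rolle's theorem, a short induction, and Brouwer's theorem.
\end{remark}

\begin{remark}
Apart from calculus and the Cauchy-Lipschitz theorem, the only result we quote is Brouwer's: \emph{every continuous map from a closed ball of $\R^n$ to itself has a fixed point.} It amounts to the special case of step 3 in which the manifold is a round sphere, and it has a short proof by multivariable calculus \cite{Mil78}.
\end{remark}

Since we never have to show that $\argmin(f)$ is a manifold, the Hessian does not quite need to be continuous. This gives an extension that we have not found in the literature.

\begin{theorem}\label{jumps}
Let $f$ be a P\L{} function on $\R^n$ with constant $C$, such that $\argmin(f)$ is bounded. Suppose that $f=f_1+f_2$, where $f_1$ is $C^2$ and $\nabla f_2$ is $L$-Lipschitz with $L<C/4$. Then $f$ has exactly one minimizer. The conclusion can fail when $L=C/4$.
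\end{theorem}

\section{Outline of the proof of Theorem \ref{main}}\label{outline}

Replacing $f$ by $\frac4C(f-\inf f)$, we assume from now on that
\begin{equation}\label{PL}
\inf f=0\qquad\text{and}\qquad\norm{\nabla f}\geq2\sqrt f.
\end{equation}
We write $K=\argmin(f)=\{f=0\}$. This is a compact set on which $\nabla f$ vanishes. The theorem is deduced here from two lemmas, which are proved in Section \ref{lemmas}. The first is classical.

\begin{lemma}\label{retract}
There is a continuous map $\pi:\R^n\to K$ such that $\norm{\pi(x)-x}\leq\sqrt{f(x)}$ for all $x$. In particular, $K$ is nonempty and $\pi$ fixes each of its points.
\end{lemma}

The second says that $f$ stays small when a short chord of $K$ is prolonged.

\begin{lemma}\label{chord}
There is $\varepsilon>0$ such that, for all distinct $p,q\in K$, the point
\[
z(p,q)=p+\max\big(\norm{q-p},\,2\varepsilon\big)\,\frac{q-p}{\norm{q-p}}
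\]
satisfies $f(z(p,q))\leq\varepsilon^2$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{main}]
The point $z(p,q)$ is at distance at least $2\varepsilon$ from $p$, and by the two lemmas $\pi$ moves it by at most $\varepsilon$. Hence
\begin{equation}\label{gap}
\norm{\pi(z(p,q))-p}\geq\varepsilon\qquad\text{for all distinct }p,q\in K.
\end{equation}

Suppose that $K$ contains two points. After a translation, they are $0$ and $b\neq0$. Let $B$ be a closed ball centered at $0$ and containing $K$. Since $\pi$ is uniformly continuous on $B$, we can choose $N$ so large that the maps
\[
p_k:B\to K,\qquad p_k(x)=\pi(kx/N)\qquad(0\leq k\leq N)
\]
satisfy $\norm{p_{k+1}(x)-p_k(x)}<\varepsilon$ for all $x\in B$ and $k<N$.

We construct continuous maps $q_0,\dots,q_N:B\to K$ such that $q_k(x)\neq p_k(x)$ for all $x\in B$. As $p_0\equiv0$, we can take $q_0\equiv b$. Given $q_k$, set
\[
q_{k+1}(x)=\pi\big(z(p_k(x),q_k(x))\big).
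\]
This map is continuous, because $z$ is continuous on pairs of distinct points. By \eqref{gap}, $q_{k+1}(x)$ is at distance at least $\varepsilon$ from $p_k(x)$, so it differs from $p_{k+1}(x)$, as required.

By Brouwer's theorem, $q_N:B\to K\subseteq B$ has a fixed point $x$. Then $x\in K$, and so
\[
p_N(x)=\pi(x)=x=q_N(x),
\]
a contradiction. Thus $K$ is a single point $x^*$.

For the last assertion, Lemma \ref{retract} now reads $f(x)\geq\norm{x-x^*}^2$. Therefore $\nabla^2f(x^*)\succeq2I$, and $\nabla^2f\succeq I$ on a closed ball of some radius $\rho>0$ centered at $x^*$. The function $f$ is strongly convex on this ball. The set $\{f\leq\rho^2\}$ lies in the ball, and is therefore convex.
\end{proof}

\begin{remark}
One can think of $p_k(x)$ as a pursuer who walks in $K$ from $0$ to $\pi(x)$ by small steps, and of $q_k(x)$ as an evader who backs away whenever the pursuer is close. For other links between pursuit games and maps without fixed points, see \cite{Bar17}. The induction is modeled on the standard way of lifting a homotopy by subdivision, applied to the map $(p,q)\mapsto p$ on pairs of distinct points. Over a manifold without boundary, this map is the fibration of Fadell and Neuwirth \cite{FN62}. What is specific to our setting is the estimate \eqref{gap}, which gives an explicit lift with no need for charts.
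\end{remark}

\section{Proof of the lemmas}\label{lemmas}

\subsection{A standard estimate on the gradient flow}

The following estimate, and its use to build a retraction, go back to \L{}ojasiewicz \cite{Loj63}; see also \cite{Kur98,BDLM10}. Besides \eqref{PL}, it only requires $\nabla f$ to be locally Lipschitz.

\begin{prop}\label{flow}
The flow $\varphi$ of $-\nabla f$ is defined for all nonnegative times, and
\[
\norm{\varphi(t,x)-\varphi(s,x)}\leq\sqrt{f(\varphi(s,x))}\leq e^{-2s}\sqrt{f(x)}
\qquad(x\in\R^n,\ 0\leq s\leq t).
\]
\end{prop}

\begin{proof}
Points of $K$ are stationary, so we may assume $x\notin K$. By uniqueness, the maximal solution $y(t)=\varphi(t,x)$ never meets $K$. Hence $h=\sqrt{f\circ y}$ is positive and $C^1$, and \eqref{PL} gives
\[
-\dot h=\frac{\norm{\nabla f(y)}^2}{2h}\geq\norm{\nabla f(y)}=\norm{\dot y}\geq2h.
\]
Integrating $\norm{\dot y}\leq-\dot h$ and $\dot h\leq-2h$ yields the two inequalities for as long as $y$ exists. The first one, with $s=0$, shows that $y$ stays bounded, so $y$ exists for all $t\geq0$.
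\end{proof}

\subsection{Proof of Lemma \ref{retract}}

By Proposition \ref{flow}, the continuous maps $\varphi(t,\cdot)$ are uniformly Cauchy on compact sets as $t\to+\infty$. They therefore converge to a continuous map $\pi$. Letting $s\to+\infty$ in the second inequality gives $f\circ\pi=0$, so $\pi$ takes its values in $K$. Taking $s=0$ and letting $t\to+\infty$ in the first gives $\norm{\pi(x)-x}\leq\sqrt{f(x)}$.\qed

\subsection{Proof of Lemma \ref{chord}}\label{rolle}

The Hessian of $f$ is uniformly continuous on the compact set $K'=\{x:\dist(x,K)\leq1\}$. Choose $\varepsilon\in(0,\frac12]$ such that
\begin{equation}\label{osc}
\norm{\nabla^2f(x)-\nabla^2f(y)}_{op}\leq\tfrac12
\qquad\text{whenever }x,y\in K'\text{ and }\norm{x-y}\leq2\varepsilon.
\end{equation}
Let $p,q\in K$ be distinct and put $s=\norm{q-p}$. If $s\geq2\varepsilon$, then $z(p,q)=q$, where $f$ vanishes. Otherwise, consider
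\[
g(t)=f\Big(p+t\,\frac{q-p}{s}\Big),\qquad 0\leq t\leq2\varepsilon.
\]
Since $p$ and $q$ are minimizers, $g(0)=g'(0)=g'(s)=0$. By Rolle's theorem, $g''$ vanishes somewhere in $(0,s)$, so \eqref{osc} gives $g''\leq\frac12$ on all of $[0,2\varepsilon]$. Integrating twice from $0$, we obtain
\[
f(z(p,q))=g(2\varepsilon)\leq\tfrac14(2\varepsilon)^2=\varepsilon^2.
\]
This proves the lemma and completes the proof of Theorem \ref{main}.\qed

\section{An additional result on P\L{} functions that are not \texorpdfstring{$C^2$}{C2}}

The induction of Section \ref{outline} works with any positive lower bound in \eqref{gap}. Theorem \ref{jumps} uses this room.

\begin{proof}[Proof of Theorem \ref{jumps}]
After the normalization \eqref{PL}, the hypothesis becomes $L<1$. Put $\theta=\sqrt{(1+L)/2}<1$. Lemma \ref{retract} still holds, since $\nabla f$ is locally Lipschitz. Choose $\varepsilon$ as in \eqref{osc}, with $f_1$ in place of $f$ and $1-L$ in place of the bound $\frac12$, and define $z(p,q)$ as before.

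Let $p,q\in K$ with $0<s=\norm{q-p}<2\varepsilon$, and define $g$ as in Section \ref{rolle}. Then $g'$ is Lipschitz, and almost all values of $g''$ lie in a closed interval of length $(1-L)+2L=1+L$. This interval contains the mean of $g''$ over $[0,s]$, which is $0$. Thus $g''\leq1+L$ almost everywhere, and integrating twice gives $f(z(p,q))\leq(2\theta\varepsilon)^2$. The same bound is trivial when $s\geq2\varepsilon$. By Lemma \ref{retract},
\[
\norm{\pi(z(p,q))-p}\geq2(1-\theta)\varepsilon>0\qquad\text{for all distinct }p,q\in K.
\]
We choose $N$ so that $\norm{p_{k+1}-p_k}<2(1-\theta)\varepsilon$ on $B$, and conclude as in Section \ref{outline} that $K$ is a point.

For sharpness, take $f(x)=\dist(x,[0,1])^2$ on $\R$, for which $|f'|^2=4f$, so that $C=4$. With $f_1(x)=x^2/2$, the derivative of $f_2=f-f_1$ is continuous and piecewise affine with slopes $\pm1$. Hence $L=1=C/4$, while $\argmin(f)=[0,1]$.
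\end{proof}

\begin{thebibliography}{BDLM10}

\bibitem[Bar17]{Bar17}
J.~A. Barmak.
Lion and man in non-metric spaces.
arXiv:1703.01480, 2017.

\bibitem[BCR26]{BCR26}
N.~Boumal, C.~Criscitiello, and Q.~Rebjock.
Smooth, globally Polyak-\L{}ojasiewicz functions are nonlinear least-squares.
arXiv:2604.07972, 2026.

\bibitem[BDLM10]{BDLM10}
J.~Bolte, A.~Daniilidis, O.~Ley, and L.~Mazet.
Characterizations of \L{}ojasiewicz inequalities: subgradient flows, talweg, convexity.
\emph{Trans. Amer. Math. Soc.}, 362(6):3319--3363, 2010.

\bibitem[BN25]{BN25}
A.~Ben Nejma.
Polyak-\L{}ojasiewicz inequality is essentially no more general than strong convexity for $C^2$ functions.
arXiv preprint, December 2025.

\bibitem[CRB25]{CRB25}
C.~Criscitiello, Q.~Rebjock, and N.~Boumal.
Blog post, 2025, as cited in \cite{BN25}.

\bibitem[FN62]{FN62}
E.~Fadell and L.~Neuwirth.
Configuration spaces.
\emph{Math. Scand.}, 10:111--118, 1962.

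\bibitem[KNS16]{KNS16}
H.~Karimi, J.~Nutini, and M.~Schmidt.
Linear convergence of gradient and proximal-gradient methods under the Polyak-\L{}ojasiewicz condition.
In \emph{ECML PKDD}, 2016. arXiv:1608.04636.

\bibitem[Kur98]{Kur98}
K.~Kurdyka.
On gradients of functions definable in o-minimal structures.
\emph{Ann. Inst. Fourier}, 48(3):769--783, 1998.

\bibitem[\L{}oj63]{Loj63}
S.~\L{}ojasiewicz.
Une propri\'et\'e topologique des sous-ensembles analytiques r\'eels.
In \emph{Les \'equations aux d\'eriv\'ees partielles}, pages 87--89. CNRS, Paris, 1963.

\bibitem[Mil78]{Mil78}
J.~Milnor.
Analytic proofs of the ``hairy ball theorem'' and the Brouwer fixed point theorem.
\emph{Amer. Math. Monthly}, 85(7):521--524, 1978.

\bibitem[Pol63]{Pol63}
B.~T. Polyak.
Gradient methods for the minimisation of functionals.
\emph{USSR Comput. Math. Math. Phys.}, 3(4):864--878, 1963.

\bibitem[RB25]{RB25}
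Q.~Rebjock and N.~Boumal.
Fast convergence to non-isolated minima: four equivalent conditions for $C^2$ functions.
\emph{Math. Program.}, 2025. arXiv:2303.00096.

\bibitem[Son26]{Son26}
E.~D. Sontag.
Smooth globally PLI functions are nonlinear least-squares, and so are their gradient-dominated cousins.
arXiv:2608.08849, 2026.

\end{thebibliography}

\end{document}
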